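\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{assAone}{Assumption A1}
\newtheorem*{assAtwo}{Assumption A2}
\newtheorem*{assBtwo}{Assumption B2}
\newtheorem*{assCone}{Assumption C1}
\newtheorem*{assCtwo}{Assumption C2}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathcal{I}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
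\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\tod}{\xrightarrow[N\to\infty]{\mathscr{D}}}
\newcommand{\toP}{\xrightarrow[N\to\infty]{\prob}}

\begin{document}

\title{A Short Proof of Bootstrap Validity for Testing\\
Structural Changes in Panel Data with Fixed Panel Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many independent panels of a fixed length are observed, and their means may
change at a common time. Pe\v{s}tov\'a and Pe\v{s}ta proposed a ratio type test
for such a change and determined the limit of its bootstrap version under both
the null hypothesis and the alternative. We give a short proof of their theorem.
Whenever the change point is estimated correctly, the bootstrap statistic equals
a fixed function of the centered sum of resampled errors. The characteristic
function of this sum is an explicit power, and one Taylor expansion gives its
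limit. No central limit theorem or Berry--Esseen bound is invoked in this
argument. Two moments suffice instead of four, and singular covariance matrices
are covered. The asymptotics of the original statistic and the consistency of
the change point estimate are also proved, the latter under fewer assumptions.

\medskip\noindent
\textbf{Keywords} Change point $\cdot$ Panel data $\cdot$ Fixed panel size
$\cdot$ Ratio type statistics $\cdot$ Bootstrap
\end{abstract}

\section{Introduction}
Suppose that $N$ independent panels are followed over the same $T$ time points.
At an unknown time $\tau$ their means may jump, each by its own amount.
Observations in one panel can be correlated. The task is to decide whether a jump
took place, when $N$ grows and $T$ stays fixed.

Estimation of a common break for fixed $T$ was studied in~\cite{Bai}. A ratio
type test, a change point estimate, and a residual bootstrap were proposed by
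Pe\v{s}tov\'a and Pe\v{s}ta~\cite{PP}. We always refer to the corrected version
of that paper. Its statistic is compared with a non-ratio one in~\cite{PP2}.
Tests for mutually dependent panels are developed in~\cite{MPP18}
and~\cite{MPP20}; that setting is not considered here.

The main result of~\cite{PP} is the justification of the bootstrap, its
Theorem~4, and our aim is to prove it simply. We prove the other four theorems of
its main text as well, so that nothing is borrowed from there without proof. The
numbers of the theorems and the labels of the assumptions are those of~\cite{PP}.

\subsection{Motivation}
The bootstrap resamples residuals, and these depend on an estimate of $\tau$
computed from all the panels. In~\cite{PP} they are therefore treated as a
\emph{triangular array}. A bootstrap central limit theorem (CLT) for arrays is
derived from Lyapunov's theorem, the Berry--Esseen--Katz inequality~\cite{Katz},
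and several moment bounds. It is then extended to vectors, and the limiting
covariance is found by conditioning on the estimate.

These steps can be avoided. The residuals arise by applying the same linear map
to every panel, so \emph{taking residuals commutes with resampling}. If the
estimate is correct, the map removes all the means. It is thus enough to resample
the errors, which form a single iid sequence, and to apply the map after passing
to the limit. What remains is a statement about a nonrandom sequence with
convergent first and second empirical moments, and it takes a few lines to prove.

\section{Panel change point model}
Fix $T\geq4$ and write the $i$-th panel as a vector
$\bY_i=[Y_{i,1},\ldots,Y_{i,T}]^\top$. The model is
\begin{equation}\label{model}
\bY_i=\mu_i\one+\delta_i\bh+\sigma\beps_i,\qquad i=1,\ldots,N,
\end{equation}
where $\one$ is the vector of ones and $\bh$ has the coordinates
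$h_t=\ind\{t>\tau\}$. The scale $\sigma>0$ and the change point
$\tau\in\{1,\ldots,T\}$ are fixed. The means $\mu_i$ and the jumps $\delta_i$ are
nonrandom and may depend on $N$.

\begin{assAone}
The error vectors $\beps_1,\beps_2,\ldots$ are iid with zero mean and covariance
matrix $\bSigma=\{\rho_{|t-s|}\}_{s,t=1}^T$, where $\rho_0=1$.
\end{assAone}

The matrix $\bSigma$ may be singular. Covariances of sums of errors are expressed
through
\[
r(t)=\sum_{s=1}^t\sum_{u=1}^t\rho_{|u-s|},\qquad
S(t,v,d)=\sum_{s=1}^t\sum_{u=t+d}^v\rho_{u-s},\qquad R(t,v)=S(t,v,1),
\]
where $d\geq1$ and empty sums are zero. Assumption~B1 of~\cite{PP} only
introduces the symbol $S$, so it does not appear below. The \emph{null
hypothesis} is $H_0:\tau=T$. The \emph{alternative} $H_1$ says that $\tau<T$ and
that some $\delta_i$ is nonzero.

\section{Test statistic and asymptotic results}
For $\bx\in\RR^T$, let $\bar x_t$ be the mean of $x_1,\ldots,x_t$ and let
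$\tilde x_t$ be the mean of $x_{t+1},\ldots,x_T$. Define the seminorms
\[
M_t(\bx)=\max_{s=1,\ldots,t}\Big|\sum_{k=1}^s(x_k-\bar x_t)\Big|,\qquad
D_t(\bx)=\max_{s=t,\ldots,T-1}\Big|\sum_{k=s+1}^T(x_k-\tilde x_t)\Big|.
\]
The \emph{ratio type statistic} of~\cite{PP} depends only on the sum of the
panels:
\[
\mathcal{R}_N(T)=F\Big(\sum_{i=1}^N\bY_i\Big),\qquad
F(\bx)=\max_{t=2,\ldots,T-2}\frac{M_t(\bx)}{D_t(\bx)}.
\]
We put $0/0=0$ and $a/0=\infty$ for $a>0$, which makes $F$ a Borel map from
$\RR^T$ to $[0,\infty]$. Both seminorms vanish at $\one$, and hence
\begin{equation}\label{inv}
F(a\bx+b\one)=F(\bx),\qquad a>0,\ b\in\RR.
\end{equation}

All the limits are built from one vector $\bG\sim\mathsf{N}(\zero,\bSigma)$. Its
partial sums $X_t=G_1+\dots+G_t$ are jointly normal with zero mean and
\[
\lambda_{t,v}:=\Cov(X_t,X_v)=r(t)+R(t,v),\qquad t\leq v.
\]

\begin{theorem}[Under null]\label{null}
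If $H_0$ and Assumption~A1 hold, then, with $Z_t=X_T-X_t$,
\[
\mathcal{R}_N(T)\tod F(\bG)=\max_{t=2,\ldots,T-2}
\frac{\max_{s=1,\ldots,t}\left|X_s-\frac st X_t\right|}
{\max_{s=t,\ldots,T-1}\left|Z_s-\frac{T-s}{T-t}Z_t\right|}.
\]
\end{theorem}

The test detects a change when the total jump dominates the noise.

\begin{assAtwo}
$N^{-1/2}\big|\sum_{i=1}^N\delta_i\big|\to\infty$ as $N\to\infty$.
\end{assAtwo}

\begin{theorem}[Under alternative]\label{alt}
If $H_1$ holds with $\tau\leq T-3$, then Assumptions~A1 and~A2 imply
$\mathcal{R}_N(T)\toP\infty$.
\end{theorem}

\section{Change point estimation}
Residuals require an estimate of $\tau$. For positive weights
$w(2),\ldots,w(T)$, the one proposed in~\cite{PP} is
\begin{equation}\label{tauhat}
\widehat\tau_N=\arg\min_{t=2,\ldots,T}Q_N(t),\qquad
Q_N(t)=\frac1{Nw(t)}\sum_{i=1}^N\|\bC_t\bY_i\|^2,
\end{equation}
where $\bC_t\bx=[x_1-\bar x_t,\ldots,x_t-\bar x_t]^\top$ and the norm is
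Euclidean. In case of a tie we take the smallest minimizer. Put
\[
g(t)=\frac{t-r(t)/t}{w(t)},\qquad
\beta_N(t)=\ind\{t>\tau\}\,\frac{\tau(t-\tau)}{t\,w(t)}\,
\frac1N\sum_{i=1}^N\delta_i^2,
\]
and $m_N(t)=\sigma^2[g(t)-g(\tau)]+\beta_N(t)$.

\begin{assCone}
$g(2)>g(3)>\dots>g(T)$.
\end{assCone}

\begin{assCtwo}
$\liminf_{N\to\infty}m_N(t)>0$ for $t=\tau+1,\ldots,T$.
\end{assCtwo}

\begin{theorem}[Change point estimate consistency]\label{est}
Let $\tau\neq1$. If Assumptions~A1, C1, and~C2 hold, then the
estimate~\eqref{tauhat} satisfies $\prob[\widehat\tau_N=\tau]\to1$ as
$N\to\infty$.
\end{theorem}

Two more conditions are imposed in~\cite{PP}, namely
$N^{-2}\sum_{i=1}^N\delta_i^2\to0$ (Assumption~C3) and finite fourth moments of
the errors (Assumption~C4). We use neither of them anywhere.

\section{Bootstrap and hypothesis testing}
In this section, $\widehat\tau_N$ is any measurable function of the data
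$\mathbb{Y}=\{\bY_i\}_{i=1}^N$ with values in $\{1,\ldots,T\}$. For
$k=1,\ldots,T$, let $\bPi_k$ be the linear map that centers a vector separately
on the two sides of $k$:
\[
(\bPi_k\bx)_t=\begin{cases}x_t-\bar x_k,&t\leq k,\\
x_t-\tilde x_k,&t>k.\end{cases}
\]
The \emph{residuals} are $\widehat\be_i=\bPi_{\widehat\tau_N}\bY_i$. Draw iid
indices $I_1,\ldots,I_N$ uniformly from $\{1,\ldots,N\}$, independently of the
errors. The bootstrap panels and the \emph{bootstrap statistic} of~\cite{PP} are
\[
\widehat\bY_i^*=\widehat\be_{I_i}-\frac1N\sum_{j=1}^N\widehat\be_j,\qquad
\mathcal{R}_N^*(T)=F\Big(\sum_{i=1}^N\widehat\bY_i^*\Big).
\]
We write $\prob^*$ for the conditional probability given $\mathbb{Y}$, under
which only the indices are random. The test rejects $H_0$ when
$\mathcal{R}_N(T)$ exceeds an upper $\prob^*$-quantile of $\mathcal{R}_N^*(T)$.

\subsection{Validity of the resampling procedure}
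Only consistency is required of the estimate. Theorem~\ref{est} provides it
for~\eqref{tauhat}.

\begin{assBtwo}
$\prob[\widehat\tau_N=\tau]\to1$ as $N\to\infty$.
\end{assBtwo}

As usual, conditional convergence in distribution \emph{in probability} means
that $\prob^*[\mathcal{R}_N^*(T)\leq y]$ tends in probability to the limiting
distribution function at each of its continuity points $y$. For
$1\leq t\leq v\leq n\leq T$, abbreviate
\[
b_n(t,v)=\lambda_{t,v}-\frac vn\lambda_{t,n}-\frac tn\lambda_{v,n}
+\frac{tv}{n^2}\lambda_{n,n}.
\]

\begin{theorem}[Bootstrap justification]\label{boot}
Let Assumptions~A1 and~B2 hold, with any $\tau\in\{1,\ldots,T\}$. Then, in
probability,
\[
\mathcal{R}_N^*(T)\,|\,\mathbb{Y}\tod F(\bPi_\tau\bG)=\max_{t=2,\ldots,T-2}
\frac{\max_{s=1,\ldots,t}\left|\mathcal{X}_s-\frac st\mathcal{X}_t\right|}
{\max_{s=t,\ldots,T-1}\left|\mathcal{Z}_s-\frac{T-s}{T-t}\mathcal{Z}_t\right|},
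\]
and the limit is almost surely finite. Here
$\mathcal{X}_t=\sum_{s=1}^t(\bPi_\tau\bG)_s$ and
$\mathcal{Z}_t=\mathcal{X}_T-\mathcal{X}_t$. The vector
$[\mathcal{X}_1,\ldots,\mathcal{X}_T]^\top$ is centered normal, and its
covariance matrix $\bGamma$ has the entries
\begin{equation}\label{gamma}
\gamma_{t,v}(\tau)=\begin{cases}
b_\tau(t,v),&t\leq v\leq\tau,\\[3pt]
b_{T-\tau}(t-\tau,v-\tau),&\tau<t\leq v,\\[3pt]
S(t,v,\tau+1-t)-\frac{v-\tau}{T-\tau}S(t,T,\tau+1-t)\\
\qquad-\frac t\tau R(\tau,v)+\frac{t(v-\tau)}{\tau(T-\tau)}R(\tau,T),
&t\leq\tau<v.
\end{cases}
\end{equation}
\end{theorem}

The entries~\eqref{gamma} vanish if $t=\tau$ or $v=\tau$. Substituting
$\lambda_{t,v}=r(t)+R(t,v)$ gives the remaining cases listed
in~\cite[Theorem~4]{PP}. So the conclusion is the same as there, while
Assumption~C4 is dropped. Under the null hypothesis, the bootstrap has the
correct limit.

\begin{theorem}[Bootstrap test consistency]\label{same}
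If $H_0$ and Assumptions~A1 and~B2 hold, then the limits in
Theorems~\ref{null} and~\ref{boot} have the same distribution.
\end{theorem}

\section{Conclusions}
The bootstrap justification rests on three facts: the exact
identity~\eqref{key}, the limit of one characteristic function
(Theorem~\ref{clt}), and the almost sure continuity of the ratio at the limiting
vector (Theorem~\ref{cont}). The change point estimate enters only through the
indicator of the event $\{\widehat\tau_N\neq\tau\}$. No moment of the estimated
residuals has to be computed or bounded.

The shorter route also settles three points left open by the proof in~\cite{PP}.
First, the array theorem used there assumes iid vectors, whereas the residuals
share $\widehat\tau_N$ and need not be independent. Second, that theorem assumes
a positive definite limiting covariance, whereas the $\tau$-th row of $\bGamma$
is zero. Third, the limiting denominators have to be shown to be nonzero. Here we
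use independence only for the errors and the indices, we invert no matrix, and
Theorem~\ref{cont} deals with the denominators.

\subsection{Discussion}
The model, the procedures, and the conclusions of
Theorems~\ref{null}--\ref{same} are due to~\cite{PP}. Our proofs of
Theorems~\ref{null}, \ref{alt}, and~\ref{same} follow the ideas given there, in
vector notation. The proof of Theorem~\ref{est} starts from the same mean
calculation as in~\cite{PP}, but it measures the random error relative to
$m_N(t)$.

The almost sure bootstrap CLT for a sample mean goes back to Bickel and
Freedman~\cite{BF} and Singh~\cite{Singh}, and one could quote it
after~\eqref{key}. Its usual proofs develop the Mallows metric~\cite{BF}, or they
verify the Lindeberg condition by truncation and then appeal to the
Lindeberg--Feller theorem; see~\cite[Theorem~23.4]{vdV} and, recently,
\cite[Theorem~1]{Ferger}. We prove what is needed directly, without either
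apparatus. The calculation is the classical characteristic function proof of the
CLT, which is particularly short for draws from a finite list, and no novelty is
claimed for Theorem~\ref{clt} itself. Replacing a consistent discrete estimate by
its true value is likewise a standard device. Our contribution is the reduction
of the panel theorem to this calculation, the treatment of the denominators, and
the removal of Assumptions~C3 and~C4.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\section{Supporting Theorems}
The proof of Theorem~\ref{boot} quotes three textbook results; see,
e.g.,~\cite{Bill,vdV}.
\begin{itemize}
\item \emph{Strong law of large numbers.} Averages of iid integrable variables
converge almost surely to their expectation.
\item \emph{L\'evy's continuity theorem.} If the characteristic functions of
random vectors $\bm\xi_N$ converge pointwise to that of $\bm\xi$, then
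$\bm\xi_N\to\bm\xi$ in distribution.
\item \emph{Continuous mapping theorem.} If $\bm\xi_N\to\bm\xi$ in distribution
and a Borel map $f$ into a metric space is almost surely continuous at $\bm\xi$,
then $f(\bm\xi_N)\to f(\bm\xi)$ in distribution.
\end{itemize}
It also uses the next two statements, which are proved at the end of
Appendix~\ref{proofs}.

\begin{theorem}[Resampling a nonrandom sequence]\label{clt}
Let $\bx_1,\bx_2,\ldots\in\RR^T$ satisfy
\[
\frac1N\sum_{j=1}^N\bx_j\to\zero\qquad\text{and}\qquad
\frac1N\sum_{j=1}^N\bx_j\bx_j^\top\to\bSigma.
\]
If $I_1,\ldots,I_N$ are iid and uniform on $\{1,\ldots,N\}$, then
\[
\frac1{\sqrt N}\sum_{k=1}^N\Big(\bx_{I_k}-\frac1N\sum_{j=1}^N\bx_j\Big)\tod\bG.
\]
\end{theorem}

\begin{theorem}[Continuity of the ratio]\label{cont}
If $\rho_1<1$, then almost surely $F$ is finite and continuous at $\bG$ and at
$\bPi_\tau\bG$.
\end{theorem}

\section{Proofs}\label{proofs}
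Throughout, we write
\[
\bW_N=\frac1{\sqrt N}\sum_{i=1}^N\beps_i,\qquad
\bW_N^*=\frac1{\sqrt N}\sum_{i=1}^N
\Big(\beps_{I_i}-\frac1N\sum_{j=1}^N\beps_j\Big).
\]
Assumption~A1 admits the degenerate case $\rho_1=1$. Differences of neighboring
coordinates then have variance zero, so $\bG$ and all $\beps_i$ are almost surely
multiples of $\one$. Thus, almost surely,
\begin{equation}\label{deg}
F(\bW_N)=F(\bG)=F(\bPi_\tau\bW_N^*)=F(\bPi_\tau\bG)=0\qquad\text{if }\rho_1=1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{null}]
Under $H_0$ we have $\bh=\zero$, so $\mathcal{R}_N(T)=F(\bW_N)$ by~\eqref{inv}.
The CLT for iid vectors with finite second moments gives $\bW_N\to\bG$ in
distribution. Apply Theorem~\ref{cont} and the continuous mapping theorem,
or~\eqref{deg} if $\rho_1=1$. The stated form of $F(\bG)$ follows from
\begin{equation}\label{partial}
\sum_{k=1}^s(G_k-\bar G_t)=X_s-\frac stX_t,\qquad
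\sum_{k=s+1}^T(G_k-\tilde G_t)=Z_s-\frac{T-s}{T-t}Z_t,
\end{equation}
which hold for any vector and its partial sums.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{alt}]
By~\eqref{inv}, $\mathcal{R}_N(T)=F(\bW_N+c_N\bh)$, where
$c_N=\sum_{i=1}^N\delta_i/(\sigma\sqrt N)$ and $|c_N|\to\infty$. Take
$t=\tau+1\in\{2,\ldots,T-2\}$. Then $M_t(\bh)=\tau/(\tau+1)$ and $D_t(\bh)=0$.
Since $\E\|\bW_N\|^2=T$, the numerator
\[
M_t(\bW_N+c_N\bh)\geq|c_N|M_t(\bh)-M_t(\bW_N)
\]
tends to infinity in probability, while the denominator
$D_t(\bW_N+c_N\bh)=D_t(\bW_N)$ is bounded in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{est}]
We have $\bC_t\one=\zero$, $\|\bC_t\bh\|^2=\ind\{t>\tau\}\tau(t-\tau)/t$, and
$\E\|\bC_t\beps_1\|^2=t-r(t)/t$. Expanding the square gives
\[
Q_N(t)=\frac{\sigma^2}{Nw(t)}\sum_{i=1}^N\|\bC_t\beps_i\|^2+\beta_N(t)
+\frac{2\sigma}{Nw(t)}\sum_{i=1}^N\delta_i(\bC_t\bh)^\top\bC_t\beps_i.
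\]
The first term tends to $\sigma^2g(t)$ by the law of large numbers. The last one
has zero mean and, by the Cauchy--Schwarz inequality, variance at most
$4\sigma^2g(t)\beta_N(t)/N$. As $\beta_N(\tau)=0$, Chebyshev's inequality yields
\[
Q_N(t)-Q_N(\tau)=m_N(t)+o_{\prob}\big(1+\beta_N(t)\big).
\]
Fix $t\neq\tau$. Then $\liminf_N m_N(t)>0$, by Assumption~C1 if $t<\tau$ and by
Assumption~C2 if $t>\tau$. Moreover, $m_N(t)-\beta_N(t)$ does not depend on $N$,
so $1+\beta_N(t)=O(m_N(t))$. Hence $[Q_N(t)-Q_N(\tau)]/m_N(t)\to1$ in
probability, and $\prob[Q_N(t)>Q_N(\tau)]\to1$. There are only finitely many
$t$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{boot}]
The map $\bPi_\tau$ sends both $\one$ and $\bh$ to zero. On the event
$\{\widehat\tau_N=\tau\}$, model~\eqref{model} therefore gives
$\widehat\be_i=\sigma\bPi_\tau\beps_i$ for all $i$, and so
$\sum_{i=1}^N\widehat\bY_i^*=\sigma\sqrt N\,\bPi_\tau\bW_N^*$. By~\eqref{inv},
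\begin{equation}\label{key}
\mathcal{R}_N^*(T)=F(\bPi_\tau\bW_N^*)\qquad\text{on }\{\widehat\tau_N=\tau\},
\end{equation}
whichever indices are drawn. This event is determined by the data. Hence, if $H$
is the distribution function of $F(\bPi_\tau\bG)$ and $y$ is a continuity point
of $H$,
\[
\big|\prob^*[\mathcal{R}_N^*(T)\leq y]-H(y)\big|
\leq\ind\{\widehat\tau_N\neq\tau\}
+\big|\prob^*[F(\bPi_\tau\bW_N^*)\leq y]-H(y)\big|.
\]
The first term on the right tends to zero in probability by Assumption~B2. By the
strong law, almost every realization of $\beps_1,\beps_2,\ldots$ satisfies the
hypotheses of Theorem~\ref{clt}. For such a realization, $\bW_N^*\to\bG$ in
distribution under $\prob^*$. Theorem~\ref{cont} and the continuous mapping
theorem, or~\eqref{deg} if $\rho_1=1$, now show that the second term tends to
zero almost surely and that $F(\bPi_\tau\bG)$ is almost surely finite. This
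proves the convergence.

It remains to write the limit in coordinates. Its ratio form is~\eqref{partial}
applied to $\bPi_\tau\bG$. With $X_k'=X_{\tau+k}-X_\tau$, the partial sums of
this vector are
\[
\mathcal{X}_t=X_t-\frac t\tau X_\tau\quad(t\leq\tau),\qquad
\mathcal{X}_t=X'_{t-\tau}-\frac{t-\tau}{T-\tau}X'_{T-\tau}\quad(t>\tau),
\]
so they are jointly normal and centered. Stationarity gives
$\Cov(X_k',X_l')=\lambda_{k,l}$ for $k\leq l$, and the definition of $S$ gives
$\Cov(X_t,X'_{v-\tau})=S(t,v,\tau+1-t)$ for $t\leq\tau<v$. Each case
of~\eqref{gamma} is now the expansion of $\Cov(\mathcal{X}_t,\mathcal{X}_v)$ into
its four terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{same}]
Under $H_0$ we have $\bPi_\tau\bG=\bG-\bar G_T\one$, so
$F(\bPi_\tau\bG)=F(\bG)$ by~\eqref{inv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{clt}]
Fix $\bu\in\RR^T$. Put $v=\bu^\top\bSigma\bu$, $y_j=\bu^\top\bx_j$, and
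$a_j=a_{N,j}=(y_j-\bar y_N)/\sqrt N$. By hypothesis, $\bar y_N\to0$ and
$q_N:=N^{-1}\sum_{j=1}^Ny_j^2\to v$. Consequently
$y_N^2/N=q_N-(1-1/N)q_{N-1}\to0$. The quantity $\max_{j\leq N}y_j^2/N$ tends to
zero too, being at most $\max_{j\leq K}y_j^2/N+\sup_{j>K}y_j^2/j$ for every $K$.
Thus
\[
\sum_{j=1}^Na_j=0,\qquad\sum_{j=1}^Na_j^2=q_N-\bar y_N^2\to v,\qquad
\sum_{j=1}^N|a_j|^3\leq\max_{j\leq N}|a_j|\sum_{j=1}^Na_j^2\to0.
\]
Taylor's bound $|e^{\iu a}-1-\iu a+a^2/2|\leq|a|^3/6$, valid for real $a$, gives
$z_N:=\sum_{j=1}^N(e^{\iu a_j}-1)\to-v/2$. The indices are independent, so the
characteristic function of the resampled sum at $\bu$ equals
\[
\E\exp\Big\{\iu\sum_{k=1}^Na_{I_k}\Big\}
=\Big(\frac1N\sum_{j=1}^Ne^{\iu a_j}\Big)^N
=\Big(1+\frac{z_N}N\Big)^N\to e^{-v/2}=\E\,e^{\iu\bu^\top\bG}.
\]
L\'evy's continuity theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cont}]
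If $D_t(\bx)=0$ for some $t\leq T-2$, then the terms $s=T-1$ and $s=T-2$ force
$x_T=\tilde x_t=x_{T-1}$. Hence $F$ is finite and continuous wherever
$x_{T-1}\neq x_T$.

Let $\Delta=x_{T-1}-x_T$, evaluated at $\bx=\bG$ or at $\bx=\bPi_\tau\bG$. Then
$\Delta=G_{T-1}-G_T$, except when $\bx=\bPi_\tau\bG$ and $\tau=T-1$, in which
case
\[
\Delta=\frac1{T-1}\sum_{s=1}^{T-1}(G_{T-1}-G_s).
\]
The covariance $\Cov(G_{T-1},G_{T-1}-G_s)=1-\rho_{|T-1-s|}$ is nonnegative for
every $s$, and it is positive for $s=T-2$ and $s=T$. In both cases, therefore,
$\Cov(G_{T-1},\Delta)>0$. So $\Delta$ is normal with positive variance, and
$\prob[\Delta=0]=0$.
\end{proof}

\end{document}
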